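# Cryptographic Limits on Approximate Point Process Filtering with Gaussian Neural Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian state observed through a uniform population of Gaussian-tuned Poisson neurons can be filtered exactly. For a Gaussian distribution of preferred stimuli, Harel, Meir and Opper obtained a closed-form approximation. We show that, under the Learning With Errors assumption, no polynomial-time improvement of their filter can be close to optimal throughout their model. We construct explicit high-dimensional linear systems in which the optimal filter removes all but a vanishing fraction of the prior variance, while every efficient filter removes at most a vanishing fraction. At a fixed time, this holds for a scalar stimulus and every finite population width, and the difficulty is created by the absence of spikes. In the steady state of a stable system, it holds for a two-dimensional stimulus and a sufficiently narrow population, including a single neuron.

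## 1 Introduction

Estimating a changing state from a spike train is a basic problem in both Computational Neuroscience and filtering theory. The posterior obeys a known stochastic PDE [1], which can seldom be solved. The main exception is a linear Gaussian state observed by Gaussian tuning curves that cover the stimulus space uniformly. The total firing rate is then constant, silence carries no information, and a Kalman-type recursion is exact [2, 3].

Harel, Meir and Opper [4] replaced the uniform population by a Gaussian one. Using Assumed Density Filtering (ADF), they derived closed-form approximate equations for a state of any dimension, and found that silence can be highly informative. Later work treated other populations and compared the approximation with particle filtering [5]. Particular approximations are known to fail: ADF cannot represent a bimodal posterior [6], and explicit Gaussian filters can overshoot after a long silence [7]. Such failures leave open whether a richer method could come close to the optimal Mean Square Error (MSE) at polynomial cost.

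We answer this question negatively within the model of [4], assuming the hardness of Learning With Errors (LWE), the standard assumption of lattice cryptography. Our contributions are as follows. (i) For a scalar stimulus and any finite population width, we construct systems in which, at a fixed time, the optimal filter is nearly perfect and no efficient filter improves appreciably on the prior mean. (ii) We obtain the same gap in the steady state of a stable, time-invariant system, with a planar stimulus and a narrow population. The gap is essentially the largest possible, since the prior mean is always available. The state dimension grows in both constructions.

Earlier impossibility results are of a different kind. Non-existence of exact finite-dimensional filters [8] does not exclude good approximations. Hardness of inference in belief networks [9] concerns worst-case instances, whereas the MSE averages over the model's own observations. Cryptographic lower bounds are known for static problems in which a one-way function is built into the prior [10], or in which a neuron has a periodic response to a high-dimensional input [11]. Here the prior is Gaussian, the dynamics are linear, and the only nonlinearity is a Gaussian tuning curve in one or two variables. We know of no earlier computational lower bound for this model.

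The cryptographic step adapts the lossiness method of [12, 13], and is closest to its use for binary unknowns by Micciancio and Peikert [14]. Lattice-based hardness for real Gaussian matrices acting on small integer vectors appears in [15, 16]. What is new here is the use of silence and of stationary linear dynamics to produce such problems in a spike train, and the resulting gap in filtering error.

## 2 Problem formulation

### 2.1 Gaussian population code

The state $X_t\in\mathbb R^n$ has a nondegenerate Gaussian initial distribution and obeys
$$dX_t=AX_t\,dt+D\,dW_t .$$
The neurons respond to the *stimulus* $HX_t\in\mathbb R^m$. Each spike is marked by the preferred stimulus $\theta$ of the neuron that fired. Given the state path, the spikes form a Poisson process with intensity
$$\lambda^0\exp\Big(-\frac{|HX_t-\theta|^2}{2\sigma_{\rm tc}^2}\Big)f(d\theta)\,dt,\qquad f=\mathcal N(c,\sigma_{\rm pop}^2I). \tag{1}$$
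This is the model of [4] with isotropic widths. The case $\sigma_{\rm pop}=0$ is a single neuron. We choose units in which $\sigma_{\rm tc}=1$. The total firing rate at stimulus $y$ is then
$$\lambda^0(1+\sigma_{\rm pop}^2)^{-m/2}\exp\Big(-\frac{|y-c|^2}{2(1+\sigma_{\rm pop}^2)}\Big). \tag{2}$$

### 2.2 Optimal and efficient decoding

The MSE of an estimate is $\mathrm E|X_t-\hat X_t|^2$. We write $\mathrm{MMSE}_t$ for its minimum over all functions of the spikes in $[0,t]$. The prior mean has MSE $V_t=\operatorname{tr}\operatorname{Cov}X_t$.

A *polynomial family* is a sequence of models, indexed by an integer $d$, in which $n$, $\lambda^0$, and the entries of $A,D,H,c$ and of the prior mean and covariance are bounded by a polynomial in $d$. These parameters must also be computable to $b$ bits in time polynomial in $d$ and $b$.

A filter has *cost $d^C$* if it keeps at most $d^C$ bits of memory and updates them once per unit time, ending at $t$, by randomized circuits of size at most $d^C$. Each circuit reads the rounded marks and the rounded times, relative to the current interval, of the new spikes. The estimate is stored in the final memory. The circuits may depend arbitrarily on the model and on time, so unlimited offline training is allowed. This covers polynomial-cost implementations of ADF, Gaussian mixture filters, particle filters and recurrent networks.

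We say that a family has a *gap of order $K$* at time $t$ if, for every $C$ and all sufficiently large $d$,
$$\mathrm{MMSE}_t\le d^{-K}V_t,\qquad \mathrm E|X_t-\hat X_t|^2\ge(1-d^{-K})V_t\quad\text{for every filter of cost }d^C. \tag{3}$$

**Assumption (LWE).** Fix any integer $C\ge1$, and let $q$ be the least prime with $q\ge\ell^C$. Let $U$ be a uniform matrix over $\mathbb Z_q$ with $\ell$ columns and polynomially many rows. Let $S$ be uniform on $\mathbb Z_q^\ell$, and let $E$ have independent rounded $\mathcal N(0,\ell)$ entries. Then circuits of size polynomial in $\ell$ distinguish $(U,\,US+E\bmod q)$ from uniform only with advantage $\ell^{-\omega(1)}$.

By Regev's reduction [17], this holds if approximating worst-case lattice problems within polynomial factors is hard for polynomial-size quantum circuits.

## 3 Limits of neural decoding

### 3.1 Populations of any finite width

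**Theorem 1.** *Assume LWE. Fix $K>0$, $c\in\mathbb R$ and $0\le\sigma_{\rm pop}<\infty$. There is a polynomial family with these population parameters, with $m=1$, $D=0$ and $A$ skew-symmetric, that has a gap of order $K$ at time $t=1$.*

We describe the ideas here and give complete proofs in the appendix. Almost all the prior variance lies in a two-dimensional *target* $z$. The spikes determine the sum of a small multiple of $z$ and a random linear combination of about $d$ unknown signs. They also determine about $d/\log d$ further combinations of the same signs. At a suitable inverse-polynomial precision, these identify the signs and hence $z$. Under LWE, however, an efficient observer cannot distinguish these combinations from ones that leave exponentially many sign patterns possible, and then $z$ is concealed.

### 3.2 Discrete ambiguity from lack of spikes

A Gaussian prior contains no discrete unknowns, and the likelihood factor contributed by each spike is Gaussian. The signs must therefore come from silence.

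Let $g$ be a Gaussian variable. A bank of oscillators can make the stimulus dwell successively at the values $c+(g-u)/h$, where $u$ runs over a grid of small spacing $h$. Spikes occur only when $u$ is close to $g$, so this scan reveals $g$. Now omit the grid points near $\pm1$. Usually $g$ is still revealed. Occasionally the whole scan is silent, and the observer learns that $g\approx\pm1$, with no information about the sign. Scanning a polynomially large pool of variables supplies the required signs.

**Special cases.** (i) For $\sigma_{\rm pop}=0$, Theorem 1 concerns one neuron with a scalar input. (ii) The population may also be any fixed number of times wider than the tuning curve. (iii) Under uniform coding the exact filter of [2] applies. Thus uniform coding is the only choice of population width for which the obstruction disappears. This is consistent with the limit $\sigma_{\rm pop}\to\infty$ in [4], because our stimulus ranges far beyond the population.

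## 4 Decoding in the steady state

The encoding criterion of [4] is the steady-state MSE. Theorem 1 does not address it, since the scans are programmed into the initial condition, which a stable system forgets. Nevertheless, the gap can persist indefinitely.

**Theorem 2.** *Assume LWE and fix $K>0$. There are a constant $C_K$ and a polynomial family with $m=2$, $A$ stable, $D$ invertible and $X$ stationary, with the following property. For any choice of $0\le\sigma_{\rm pop}\le d^{-C_K}$, the family has a gap of order $K$, uniformly over $t\ge1$.*

Here the state consists of independent damped oscillators. The first stimulus coordinate is a weak sum of oscillations. The tuning curve squares this sum, so products of amplitudes appear at separate frequencies of the firing rate. Some frequencies reveal amplitudes up to sign, and others reveal combinations of the signs.

Two obstacles remain. The other products would give the signs away. Moreover, an observer who followed the amplitudes continuously would collect new equations for the same signs. The second stimulus coordinate removes both obstacles. It contains *masks*, which bury the unwanted frequencies in noise. It also contains a large oscillation, the *gate*, which confines the spikes to short bursts. The signs are renewed between bursts, while the target changes slowly.

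## 5 Conclusions

Under LWE, no efficient filter for the model of [4] can guarantee an MSE within a constant factor of the optimum, or even a constant fraction of the optimal variance reduction. Guarantees for approximate filters therefore require further restrictions on the model. The MMSE can also rate an encoder as nearly perfect when no efficient decoder benefits from it.

Some complexity assumption is needed for these families. Our near-optimal estimators run in polynomial time except for one minimization over sign vectors, so they would be efficient if NP had polynomial-size circuits.

The polynomials in the constructions have large degree, and the encoders are not optimized. The results say nothing about a fixed state dimension. It remains open whether the steady-state gap occurs for a scalar stimulus, or for a population of fixed positive width.

## A Appendix

### A.1 Setting and notation

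Fix an even integer $J\ge8$ with $J>4K$, and put
$$\delta=d^{-J},\qquad \tau=\delta^{60},\qquad k=\Big\lceil\frac{d}{20\log_2(1/\delta)}\Big\rceil .$$
Throughout, $d$ is large, and *negligible* means $d^{-\omega(1)}$. Implied constants do not depend on $d$ or on the filter. We identify $\mathbb C$ with $\mathbb R^2$. A standard complex Gaussian is circular with $\mathrm E|z|^2=1$.

For both theorems we show that $V_t=1+O(\delta)$, that $\mathrm{MMSE}_t=O(\delta^{1/4})$, and that efficient filters have MSE at least $1-O(\delta^{1/4})$. This gives (3).

The *price* of modifying a model is the total variation distance between the old and new joint laws of the latent variables and observations. Poisson processes with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2)$. Hence
$$\mathrm{TV}^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2 . \tag{4}$$
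We apply this conditionally on the latent variables. The function $e^{-|y|^2/4}$ is 1-Lipschitz with values in $[0,1]$. So for two stimulus paths $Y,Y'$ in (1),
$$\mathrm{TV}^2\le\lambda^0\int\min\{1,|Y_t-Y_t'|^2\}\,dt. \tag{5}$$

Reductions carry real numbers to polynomially many bits, many more than the distinguishing circuit reads. Each rounding or comparison they perform involves a variable with polynomially bounded density, so finite precision has negligible effect.

### A.2 A static problem with hidden signs

Fix $d\le p\le3d/2$, a number $\zeta\in\mathbb C$, and $\xi\in\mathbb C^p$ with $\delta\le|\xi_i|\le d$. Let $s$ be uniform on $\{\pm1\}^p$. Let $a_{li}$ and $e_l$, for $0\le l\le k$ and $1\le i\le p$, be standard complex Gaussians, with all these variables independent. Define
$$y_l=\sum_{i=1}^p a_{li}\xi_is_i+\zeta\,\mathbf 1_{\{l=0\}} . \tag{6}$$
We call $(a,\,y+\eta e)$ the *record* of $\zeta$ at noise level $\eta$.

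**Claim 1 (recovery).** *Outside an event of negligible probability that depends only on $(a,s)$, any entrywise approximations $\hat a,\hat\xi,\hat y$ with errors $O(\delta^{22})$ determine $\zeta$ within $\delta^{21}$. It suffices that each $\hat\xi_i$ approximate $\xi_i$ up to sign.*

*Proof.* Choose $\hat s\in\{\pm1\}^p$ to minimize $\max_{l\ge1}|\hat y_l-\sum_i\hat a_{li}\hat\xi_i\hat s_i|$, and return $\hat y_0-\sum_i\hat a_{0i}\hat\xi_i\hat s_i$. The search absorbs any sign changes in $\hat\xi$.

For a nonempty set $I$, the sums $\sum_{i\in I}a_{li}\xi_is_i$, $1\le l\le k$, are independent complex Gaussians of variance at least $\delta^2$. All $k$ have modulus below $\delta^{21}$ with probability at most $\delta^{40k}\le2^{-2d}$. Thus, except with probability $2^{-d/2}$, this happens for no $I$. Every wrong sign vector then has an exact residual of modulus at least $2\delta^{21}$ in some row $l\ge1$, while $s$ has residual zero.

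Except with negligible probability, all $|a_{li}|\le d$. The approximations then change each residual by $O(d^2\delta^{22})<\delta^{21}$. Hence $\hat s=s$, and the same error bound applies to row $0$. ∎

**Claim 2 (concealment).** *Assume LWE. Let $\eta$ be a fixed negative power of $d$, and let $|\zeta|\le d^2\delta^4$. Polynomial-size circuits distinguish the record of $\zeta$ from the record of $0$ with advantage $O(\delta)$, uniformly in $p,\xi,\zeta$.*

*Proof.* We make three modifications to both records and then compare them statistically. Let $R\in\mathbb R^{2k\times p}$ contain the real and imaginary parts of $a_{li}\xi_i$ for $l\ge1$. Its entries are independent $\mathcal N(0,|\xi_i|^2/2)$. Rows $l\ge1$ of the record amount to $R$ and a noisy copy of $Rs$. Put $B=\delta^{-3}$ and $\ell=\lceil\sqrt d\rceil$, and choose a polynomially bounded LWE modulus $q\ge1/\eta$.

*Step 1: uniform low-order digits.* Replace $R$ by
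$$R'=\frac1B\Big(\lfloor BR\rfloor+\frac{b+v}{q}\Big),$$
where the entries of $b$ and $v$ are independent and uniform on $\{0,\dots,q-1\}$ and $[0,1)$, respectively. This replaces each entry's density by its histogram with bins of width $1/B$. The density has total variation $O(1/\delta)$, so the price is $O(\delta^2)$ per entry and $O(\delta)$ in all.

*Step 2: LWE digits.* Replace $b$ by $US+E\bmod q$, where $U\in\mathbb Z_q^{2k\times\ell}$ and $S\in\mathbb Z_q^{\ell\times p}$ are uniform and $E$ is LWE noise. The whole record can be sampled efficiently given $b$. Applying LWE one column at a time shows that acceptance probabilities change negligibly.

*Step 3: loss of information.* The integer matrix $\Pi=q\lfloor BR\rfloor+b-E$ satisfies
$$\Pi\equiv US\pmod q,\qquad BqR'=\Pi+E+v .$$
Except with negligible probability, the entries of $E$ and $R$ are bounded by $d$ and $d^2$, respectively. Then $|R's-\Pi s/(Bq)|\le d^3/(Bq)$. Because of the added noise, replacing $R's$ by $\Pi s/(Bq)$ has price $O(d^3/(Bq\eta))=O(\delta)$.

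As $s$ varies, $\Pi s\bmod q$ takes at most $q^\ell$ values. Given its residue, each coordinate of $\Pi s$ has $O(Bd^3)\le\delta^{-4}$ possible values. So $\Pi s$ takes at most $q^\ell\delta^{-8k}\le2^{d/2}$ values.

Condition on $R,U,S,E,v$ and $\Pi s$. Then $s$ is uniform on a set $F$, and $|F|\ge2^{d/4}$ except with probability at most $2^{d/2+d/4-p}\le2^{-d/4}$.

*Step 4: the remaining row.* Fix such an $F$. Let $\phi$ be the density of $\sum_ia_{0i}\xi_is_i+\eta e_0$ given $(a_{0i})_i$. It remains to bound $\mathrm E\|\phi-\phi(\cdot-\zeta)\|_1$. For independent uniform $s,s'\in F$, the Fourier transform satisfies
$$\mathrm E|\hat\phi(\omega)|^2=e^{-\eta^2|\omega|^2/2}\,\mathrm E\exp\Big(-\frac{|\omega|^2}{4}\sum_i|\xi_i|^2(s_i-s_i')^2\Big)\le e^{-\delta^2|\omega|^2}+2^{-d/4}e^{-\eta^2|\omega|^2/2}.$$
The two terms correspond to $s\ne s'$ and $s=s'$. By Plancherel's theorem,
$$\mathrm E\|\phi-\phi(\cdot-\zeta)\|_2^2\le|\zeta|^2\int|\omega|^2\,\mathrm E|\hat\phi(\omega)|^2d\omega=O\big(|\zeta|^2(\delta^{-4}+2^{-d/4}\eta^{-4})\big)=O(|\zeta|^2\delta^{-4}).$$
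The averaged density $\mathrm E\phi$ is Gaussian with variance at most $2d^3$. Thus $\phi$ and its shift have negligible expected mass outside the disc of radius $d^2$. Cauchy–Schwarz on that disc bounds the expected $L^1$ distance by $O(d^4\delta^2)=O(\delta)$. ∎

**Consequence for filters.** We bound the MSE from below using the truncated loss $\min\{|z-\hat z|^2,d^2\}$, where $z$ is the target. A modification of price $O(\delta)$ changes its expectation by $O(d^2\delta)$.

Suppose that, with $z$ and some other variables fixed, the spikes are obtained by thinning a Poisson process of polynomial mean. Suppose also that the retention probabilities are efficiently computable from a record. By averaging, the candidate spikes and the uniform variables used for thinning can be hardwired into a circuit. The truncated loss of an efficient filter, divided by $d^2$, is then an acceptance probability. By Claim 2, setting $\zeta=0$ changes the expected loss by $O(d^2\delta)$.

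Finally, suppose that $z$ is circular Gaussian conditionally on information that includes the filter's input, with variance negligibly different from 1. By Anderson's inequality, the expected truncated loss is minimized by the conditional mean. It is therefore at least $1-O(\delta)$.

### A.3 Proof of Theorem 1

#### A.3.1 Construction

Let $\mathcal G=\{v\in\mathbb R:\ ||v|-1|<\delta^{26}\}$. Let $g_1,\dots,g_M$ be independent $\mathcal N(0,1)$ variables, with $M=O(d\delta^{-26})$ chosen so that
$$I=\{i:g_i\in\mathcal G\}$$
has expected size between $1.2d$ and $1.3d$. Let $z$, $r_{li}$ and $e_l$, for $0\le l\le k$ and $1\le i\le M$, be further independent standard complex Gaussians. Except with negligible probability, $d\le|I|\le3d/2$ and all these latent variables have modulus at most $d$. We work on this event. Define
$$a_{li}=\frac{r_{li}}{1+\tau g_i},\qquad w_l=\sum_{i=1}^M r_{li}+\tau\big(\delta^{23}e_l+\delta^4z\,\mathbf 1_{\{l=0\}}\big).$$
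Since $r_{li}=a_{li}+\tau a_{li}g_i$,
$$\tilde y_l:=\frac{w_l-\sum_ia_{li}}{\tau}-\sum_{i\notin I}a_{li}g_i=\sum_{i\in I}a_{li}g_i+\delta^{23}e_l+\delta^4z\,\mathbf 1_{\{l=0\}}. \tag{7}$$

We scan every $g_i$, and the real and imaginary parts of every $a_{li}$ and $w_l$. There are at most $\delta^{-27}$ such quantities, each of modulus at most $\delta^{-27}$. Each is a ratio $v=v'/v''$ of affine functions of the latent variables, with $v''=1$ or $v''=1+\tau g_i$.

The scan of $v$ has one *test* for each $u\in\tau^2\mathbb Z$ with $|u|\le\delta^{-27}$. This test presents the stimulus
$$c+\frac{v'-uv''}{\tau^2}=c+v''\,\frac{v-u}{\tau^2}, \tag{8}$$
which is affine in the latent variables. In the scans of the $g_i$, we omit all $u\in\mathcal G$.

Let $P$ be the total number of tests, and put $\lambda^0=dP$. Let $\bar Y_t$ be the 1-periodic step function that presents each test for time $1/P$.

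To generate this stimulus by linear dynamics, take the Fejér mean of $\bar Y$ of degree $L$, and write it as $\operatorname{Re}\sum_{\nu=0}^LF_\nu e^{2\pi\mathrm i\nu t}$. The $F_\nu$ are affine in the latent variables. Add $L^{-2}$ times an independent standard complex Gaussian to each $F_\nu$, and set
$$X_t=\big(z,\ (L^{-1}F_\nu e^{2\pi\mathrm i\nu t})_{\nu=0}^L\big),\qquad HX_t=\operatorname{Re}\sum_\nu F_\nu e^{2\pi\mathrm i\nu t}.$$
Then $X_0$ is a nondegenerate Gaussian, and $dX_t=AX_t\,dt$ with $A$ skew-symmetric.

The Fejér kernel is at most $1/(4Lt^2)$ for $|t|\le1/2$. Hence, at distance at least $L^{-1/2}$ from the jumps, $|HX_t-\bar Y_t|=O((\sup|\bar Y|+d)L^{-1/2})$, except with negligible probability. The remaining times have measure at most $2PL^{-1/2}$.

The quantities $P$, $\lambda^0$, $\sup|\bar Y|$ and $\operatorname{Var}F_\nu$ have polynomial bounds that do not depend on $L$. Taking $L$ to be a large enough power of $d$ therefore gives $V_1=1+O(\delta)$. By (5), it also lets us replace the stimulus by $\bar Y$ at price $O(\delta)$. The family is polynomial.

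#### A.3.2 What the scans reveal

Given $g$, each $a_{li}$ is a complex Gaussian with standard deviation $1+O(d\tau)$. At price $O(\delta^{-27}d\tau)$, we may therefore take the $a_{li}$ to be standard and independent of $(g,z,e)$, defining $r_{li}=a_{li}(1+\tau g_i)$.

By (2) and (8), a test with $|v-u|\le\tau^2$ has expected spike count at least a constant times $d$. A test with $|v-u|>d\tau^2$ has negligible expected count. So, except with negligible probability, all tests of the first kind produce spikes and none of the second kind do.

Also, no $g_i$ lies within $d\tau^2$ of the boundary of $\mathcal G$, except with probability $O(Md\tau^2)=O(\delta)$. Consequently, the silent scans are exactly those of the $g_i$ with $i\in I$. Every other scanned quantity is located within $d\tau^2$.

#### A.3.3 The optimal filter

Put $s_i=\operatorname{sign}g_i$ for $i\in I$. By symmetry, these signs are independent and uniform given $I$ and $(g_i)_{i\notin I}$. Let $y$ be defined by (6) with the columns in $I$, with $\xi_i=1$ and $\zeta=\delta^4z$.

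The left side of (7) can be computed from the spikes with error $O(Md\tau)$. The right side differs from $y_l$ by $O(d^2\delta^{26}+d\delta^{23})$. Both errors are $O(\delta^{22})$, so Claim 1 gives $z$ within $\delta^{17}$ with probability $1-O(\delta)$.

Project this estimate onto the disc of radius $d$, and estimate the other state coordinates by their prior means. This shows $\mathrm{MMSE}_1=O(d^2\delta)$.

#### A.3.4 Efficient filters

Replace $v''$ by 1 on the right side of (8). In each scan, at most $2d+1$ tests have $|v-u|\le d\tau^2$, and their stimuli change by at most $d^2\tau$. The other tests are silent in both models, except with negligible probability. By (5), the price is $O(\delta)$. At a further price $O(\delta)$, declare the scans of $g_i$, $i\in I$, to be silent.

The spike intensity now depends only on $I$, $(g_i)_{i\notin I}$, $a$ and $w$. By (7), $w$ can be computed from the first three of these and $\tilde y$.

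Finally, replace $g_i$ by $s_i$ on the right side of (7). This shifts $\tilde y$ by a vector of norm $O(d^3\delta^{26})$. After integrating out the noise $\delta^{23}e$, the price is $O(d^3\delta^3)=O(\delta)$.

Fix $z$, $I$, and the variables $g_i,a_{li}$ with $i\notin I$. The spikes are now obtained by thinning, with probabilities computed from the record of $\delta^4z$ at noise level $\delta^{23}$. Substituting the record of $0$ makes them independent of $z$. By the last part of Section A.2, every efficient filter has MSE at least $1-O(d^2\delta)$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Construction

An *envelope of rate $\gamma$* is a stationary solution of $dZ=-\gamma Z\,dt+\sqrt{2\gamma}\,dW$, where $W$ is a complex Brownian motion with $\mathrm E|W_t|^2=t$. The associated oscillator $Z_te^{\mathrm i\omega t}$ is stationary and solves the same equation with drift coefficient $-\gamma+\mathrm i\omega$, driven by another complex Brownian motion. All envelopes below are independent.

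Choose positive integers $\beta_0<\dots<\beta_d<\alpha_0<\dots<\alpha_k$ that satisfy no nontrivial integer linear relation whose coefficients have absolute sum at most 6. A greedy choice excludes $O(d^5)$ values at each step, so $\alpha_k=O(d^5)$. Put $\Omega=\tau^{-12}$ and $\epsilon_\nu(t)=e^{\mathrm i\nu\Omega t}$.

The *signal envelopes* are $x_i$ for $0\le i\le d$ and $a_{li}$ for $0\le l\le k$, $1\le i\le d$, all of rate $\delta^{-2}$, together with the target $z$, of rate $\delta^{1/4}$. Define
$$u=2\operatorname{Re}\Big(\sum_ix_i\epsilon_{\beta_i}+\sum_{l,i}a_{li}\epsilon_{\alpha_l-\beta_i}+\delta^4z\,\epsilon_{\alpha_0-\beta_0}\Big),\qquad Q=\frac{(1+u)^2}2=2\operatorname{Re}\sum_{\nu=0}^{2\alpha_k}Q_\nu\epsilon_\nu .$$
The coefficients $Q_\nu$ are obtained by expanding the square, with $Q_0$ real. For $1\le i\le d$ and $0\le l\le k$,
$$Q_{\beta_0}=x_0,\qquad Q_{2\beta_i}=\tfrac12x_i^2,\qquad Q_{\alpha_l-\beta_i}=a_{li},\qquad Q_{\alpha_l}=\sum_{i=1}^da_{li}x_i+\delta^4zx_0\mathbf 1_{\{l=0\}}. \tag{9}$$

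To check (9), note that every relevant coincidence of frequencies is a formal identity in the $\alpha$'s and $\beta$'s. Assign to a frequency the pair consisting of the sums of its $\alpha$-coefficients and of its $\beta$-coefficients. The terms of $1+u$ have types $(0,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Each of the types $(0,1)$, $(0,2)$, $(1,-1)$, $(1,0)$ is a sum of two of these in exactly one way. Matching indices gives (9).

Call the frequencies in (9) *visible*, and the other integers in $[0,2\alpha_k]$ *hidden*. Take a mask envelope $Z^\nu$ of rate $\tau^{-2}$ for each hidden $\nu$, and a gate envelope $\Gamma$ of rate $\tau^{24}$. Put
$$\chi_t=2\tau^5\operatorname{Re}\sum_{\nu\text{ hidden}}Z^\nu_t\epsilon_\nu(t),\qquad G_t=\tau^{-2}\operatorname{Re}(\Gamma_te^{\mathrm i\pi t}).$$
The state consists of the target oscillator and of $\delta$ times each other oscillator. Thus $n=O(d^5)$, $V_t=1+O(\delta)$, $A$ is stable and $D$ is invertible. Finally, set
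$$HX_t=(\tau^4u_t,\ G_t+\chi_t),\qquad c=(-\tau^4,0),\qquad \lambda^0=\delta^{-50}\tau^{-18},\qquad \sigma_{\rm pop}\le\tau^{10}.$$
This is a polynomial family, and $\frac12|HX-c|^2=\tau^8Q+\frac12(G+\chi)^2$.

#### A.4.2 Reduction to bursts

Extend the model to all real times. By stationarity, we may take the estimation time to be 0. Put $T=\delta^{-1/2}$, an integer, and define the frozen gate
$$\bar G_t=\tau^{-2}\operatorname{Re}(\Gamma_{-T}e^{\mathrm i\pi t}).$$
It has zeros $t_1<\dots<t_T$ in $(-T,0]$, spaced one unit apart, with uniform phase. Let $I_j=\{t:|t-t_j|\le\tau^2\delta^{-2}\}$. Let $Q^j(t)$, with coefficients $Q^j_\nu$, denote $Q$ with all signal envelopes frozen at time $t_j$.

Over an interval of length $h\le1/\gamma$, an envelope of rate $\gamma$ varies by at most $d\sqrt{\gamma h}$, except with negligible probability. This follows from its SDE and the Gaussian maximal inequality. Therefore, with probability $1-O(\delta)$, all of the following hold on $[-T,0]$:

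- Every envelope has modulus at most $d$. Hence $2\sum_\nu|Q_\nu|\le1/\delta$ and $|\chi|\le\tau^5/\delta$.
- $|\Gamma_{-T}|\ge\delta$, and each $t_j$ is at distance at least $\delta$ from the integers.
- $|G-\bar G|\le d\sqrt T\,\tau^{10}$.
- On $I_j$, each signal envelope is within $d\tau\delta^{-2}$ of its value at $t_j$. Hence $|Q-Q^j|\le\tau\delta^{-3}$ there.

We work on this event. For $|t-t_j|\le1/2$ it gives
$$2\delta\tau^{-2}|t-t_j|\le|\bar G_t|\le\pi d\tau^{-2}|t-t_j|. \tag{10}$$

**Claim 3 (bursts).** *At price $O(\delta)$, the spikes in $(-T,0]$ may be replaced by a process with independent marks of law $f$, with no spikes outside the $I_j$, and with rate*
$$\lambda^0\exp\big(-\tau^8Q^j(t)-\tfrac12(\bar G_t+\chi_t)^2\big),\qquad t\in I_j. \tag{11}$$
*The state path and the earlier spikes are unchanged.*

*Proof.* We make four changes. Replacing $\theta$ by $c$ in the exponent of (1) gives at most $2\lambda^0T\sigma_{\rm pop}^2$ on the right of (4). Replacing $G$ by $\bar G$ gives at most $\lambda^0d^2T^2\tau^{20}$. Outside the $I_j$ we have $|\bar G|\ge2/\delta$, so deleting the spikes there has negligible price. Freezing $Q$ changes the nonnegative exponent by at most $\tau^9\delta^{-3}$, and gives $O(\lambda^0T\tau^{20}\delta^{-8})$ in (4). Since $\lambda^0\tau^{20}=\delta^{70}$, all these bounds are $O(\delta^2)$. ∎

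#### A.4.3 The optimal filter

We use only the spikes in $(-1,0]$. Let $\Phi_\nu$ be the sum of $\epsilon_{-\nu}(t)$ over their times. In the burst model they lie in $I_T$. Put $\Lambda=\int_{I_T}e^{-\bar G^2/2}dt$. By (10), $\Lambda\ge\tau^2\delta$, and $|\bar G|\le\delta^{-3}$ on $I_T$. With $j=T$, the rate (11) therefore equals
$$\lambda^0e^{-\bar G^2/2}\big(1-\tau^8Q^j-\bar G\chi+O(\tau^{10}\delta^{-8})\big). \tag{12}$$

For an integrable function $\phi$ and a nonzero integer $\nu$, a shift by half a period gives
$$\Big|\int\phi\,\epsilon_\nu\,dt\Big|\le\tfrac12\big\|\phi(\cdot+\pi/(\nu\Omega))-\phi\big\|_1 . \tag{13}$$
For $\phi=\mathbf 1_{I_T}e^{-\bar G^2/2}$, which has bounded total variation, this is $O(\tau^{12})$.

Next take $\phi=\mathbf 1_{I_T}\bar Ge^{-\bar G^2/2}Z$, where $Z$ is a mask envelope or its conjugate. The factor multiplying $Z$ is bounded and has bounded total variation. Also $\mathrm E|Z_{t+h}-Z_t|=O(\tau^5)$ for $|h|\le\pi/\Omega$. So the right side of (13) has expectation $O(\tau^7\delta^{-2})$ over the masks.

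No mask has a visible frequency. There are at most $1/\delta$ masks and at most $1/\delta$ visible frequencies. Markov's inequality thus gives, with probability $1-O(\delta)$,
$$\Big|\int_{I_T}e^{-\bar G^2/2}\bar G\chi\,\epsilon_{-\nu}\,dt\Big|\le\tau^{12}\delta^{-5}\qquad\text{for all visible }\nu.$$
Insert these bounds into (12), and use $\tau^8\Lambda\ge\tau^{10}\delta$. Given the state path, $\Phi_0$ has mean $\lambda^0\Lambda(1+O(\tau))$, and each visible $\Phi_\nu$ has mean $-\lambda^0\Lambda\tau^8(Q_\nu^j+O(\tau))$.

Each of these sums has conditional variance at most $2\lambda^0\Lambda$. Since $\lambda^0\Lambda\tau^{16}\ge\delta^{-49}$, Chebyshev's inequality bounds the probability of a deviation exceeding $\lambda^0\Lambda\tau^8\delta^{23}$ by $2\delta^3$. Thus, with probability $1-O(\delta)$,
$$-\frac{\Phi_\nu}{\tau^8\Phi_0}=Q^j_\nu+O(\delta^{23})\qquad\text{for all visible }\nu .$$

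With probability $1-O(\delta)$, all $|x_i(t_T)|\ge\delta$. For $i\ge1$, write $x_i(t_T)=\xi_is_i$ with $\operatorname{Re}\xi_i>0$. The signs are uniform and independent of $\xi$. A square root $\hat\xi_i$ of the estimate of $x_i^2$ satisfies
$$|\hat\xi_i-\xi_i|\,|\hat\xi_i+\xi_i|=O(\delta^{23}).$$
The larger factor is at least $\delta$, so the smaller is $O(\delta^{22})$.

By (9) and Claim 1, we recover $\delta^4zx_0$ at time $t_T$ within $\delta^{21}$. Dividing by the estimate of $\delta^4x_0$ gives $z(t_T)$ within $O(\delta^{16})$. Project this estimate onto the disc of radius $d$. Since $\mathrm E|z(0)-z(t_T)|^2\le2\delta^{1/4}$, the MMSE is $O(d^2\delta+\delta^{1/4})=O(\delta^{1/4})$.

#### A.4.4 Efficient filters

Split $Q^j=Q^j_{\rm vis}+Q^j_{\rm hid}$ according to frequency. Obtain $\tilde Q^j$ from $Q^j_{\rm vis}$ by adding $\tau$ times an independent standard complex Gaussian to each coefficient $Q^j_{\alpha_l}$. Except with negligible probability, $|\tilde Q^j-Q^j_{\rm vis}|\le\tau/\delta$.

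**Claim 4 (masking).** *Replacing $Q^j$ by $\tilde Q^j$ in (11) changes the joint law of the signal paths, the history up to $-T$, and the subsequent spikes by $O(\delta)$ in total variation.*

*Proof.* Condition on the signals, the gate and the added noise. Put
$$\psi=\frac{\bar G}{\bar G^2+\tau^2},\qquad\text{so that}\qquad |\psi|\le\tau^{-1},\quad |\dot\psi|\le\pi d\tau^{-4}.$$
In the model that uses $\tilde Q^j$, add to each mask $Z^\nu$ the function $\varphi^\nu=\tau^3Q_\nu^j\psi$ on $I_j$. Extend $\varphi^\nu$ linearly to zero over a time $\tau^2$ on each side of $I_j$, and let it vanish elsewhere. In particular, it vanishes up to time $-T$.

By Girsanov's theorem, the relative entropy of the shifted masks with respect to the original masks is
$$\frac{\tau^2}2\sum_\nu\int|\dot\varphi^\nu+\tau^{-2}\varphi^\nu|^2dt=O(Td^2\tau^2\delta^{-4}).$$
Here the integrand near $I_j$ is $O(d^2|Q^j_\nu|^2\tau^{-2})$, on a set of length $O(\tau^2\delta^{-2})$. By Pinsker's inequality, the shift changes the law by $O(\delta)$.

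On $I_j$, the shift adds $\varphi=\tau^8Q^j_{\rm hid}\psi$ to $\chi$, and $|\varphi|\le\tau^7/\delta$. The new exponent differs from the one in (11), up to sign, by
$$\tau^8(\tilde Q^j-Q^j_{\rm vis})-\tau^8Q^j_{\rm hid}(1-\bar G\psi)+\chi\varphi+\tfrac12\varphi^2=O\Big(\frac{\tau^8}{\delta}\Big[\tau+\frac{\tau^2}{\bar G^2+\tau^2}\Big]\Big).$$
Both rates are at most $2\lambda^0$. By (10), $\int_{I_j}\tau^4(\bar G^2+\tau^2)^{-2}dt=O(\tau^3/\delta)$. The right side of (4) is therefore
$$O\big(T\lambda^0\tau^{16}\delta^{-2}(\tau^4\delta^{-2}+\tau^3\delta^{-1})\big)=O(T\delta^7)=O(\delta^2).\qquad∎$$

After this replacement, the spikes in $(-T,0]$ depend on the envelopes $(x,a)$ only through their values at $t_1,\dots,t_T$. Given the gate, consecutive times in the sequence $-T,t_1,\dots,t_T$ are at least $\delta$ apart. The corresponding correlations are at most $e^{-1/\delta}$. At negligible price, we may therefore take the values of $(x,a)$ at the $t_j$ to be independent standard complex Gaussians, independent of the history up to $-T$.

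Fix that history, including the filter's memory at time $-T$. Fix also the gate, the masks, the path of $z$, the values $x_0(t_j)$, and the values $x_i(t_j)$ up to sign for $i\ge1$. With probability $1-O(\delta)$, all the size conditions of Section A.2 hold.

By (9), the rate in the $j$th burst is now efficiently computable from a record of
$$\zeta_j=\delta^4z(t_j)x_0(t_j),\qquad |\zeta_j|\le d^2\delta^4,$$
at noise level $\tau$. The $T$ records are independent. Up to negligible error, the spikes can be generated from them by thinning a process of rate $2\lambda^0$. The filter's last $T$ updates compose into a polynomial-size circuit. A filter started after $-T$ simply ignores part of this input.

Replace $\zeta_1,\dots,\zeta_T$ by zero, one at a time. By Section A.2, the expected truncated loss changes by $O(Td^2\delta)=O(\delta^{1/4})$.

In the resulting model, $z(0)-e^{-\delta^{1/4}T}z(-T)$ is independent of the pair consisting of $z(-T)$ and the filter's input. Its variance is $1-\exp(-2\delta^{-1/4})$. The expected truncated loss is therefore at least $1-O(\delta)$ in that model, and at least $1-O(\delta^{1/4})$ in the original one. None of the bounds depends on the estimation time. ∎
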